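\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}
\def\Th{\Theta}
\def\bN{{\mathbf N}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\rk{\operatorname{rank}}
\def\<{\langle}
\def\>{\rangle}
\def\ep{\varepsilon}

\begin{document}
\title{Nonlinear tensor product approximation\\ of functions with low integrability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study approximation in $L_p$ of the mixed smoothness class $W^r_q$ by sums of $M$ products of $d$ univariate functions. In the bilinear case $d=2$ the exponent of decay is smaller than $2r$ when $q<\min(p,2)$, and the loss does not depend on $r$. We prove that for $d\ge3$ the loss is exponentially small in $r$: for all $1\le q,p\le\infty$ and $r>1$ the exponent is within $e^{-c(d)(r-1)}$ of $rd/(d-1)$. This effect is due to cancellation between terms. For stable sums, in particular for the Pure Greedy Algorithm, a loss independent of $r$ remains. The main tool is a bound for the rank of a sparse tensor, in which the saving in the exponent is optimal up to a logarithmic factor.
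\end{abstract}

\section{Introduction}

We consider $2\pi$-periodic functions of $d$ variables, with $L_p$ norms taken with respect to the normalized measure. Let $\Pi^d$ be the set of all products $u^1(x_1)\cdots u^d(x_d)$. For a function $f$ and a class $F$ put
$$
\Th_M(f)_p:=\inf_{g_1,\dots,g_M\in\Pi^d}\Big\|f-\sum_{j=1}^Mg_j\Big\|_p,\qquad \Th_M(F)_p:=\sup_{f\in F}\Th_M(f)_p .
$$
The class $W^r_q$, $r>0$, consists of the convolutions $F_r*\varphi$, $\|\varphi\|_q\le1$, where
$$
F_r(x):=\prod_{i=1}^d\Big(1+2\sum_{k=1}^\infty k^{-r}\cos(kx_i-\pi r/2)\Big).
$$

For $d=2$ the order of $\Th_M(W^r_q)_p$ was found by Temlyakov \cite{T87} (see \cite[(1.1)]{BT}): for $r>1$ and $1\le q\le p\le\infty$
\begin{equation}\label{1.1}
\Th_M(W^r_q)_p\asymp M^{-2r+(1/q-\max(1/2,1/p))_+}.
\end{equation}
For $d\ge3$ Temlyakov \cite{T88} obtained the bound $\Th_M(W^r_2)_2\ll M^{-rd/(d-1)}$. Bazarkhanov and Temlyakov \cite{BT} extended it, with a logarithmic factor, to $L_p$, $2\le p<\infty$, for $r>(d-1)/d$. They also proved a nearly matching lower bound for sums with bounded factors. Malykhin \cite{M} removed both the restriction on the factors and the logarithm from the lower bound. His result gives
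\begin{equation}\label{1.2}
\Th_M(W^r_q)_p\ge\Th_M(W^r_\infty)_1\gg M^{-rd/(d-1)},\qquad 1\le q,p\le\infty .
\end{equation}

These results leave open the region $q<\min(p,2)$. This is exactly the region where the second term in the exponent of (\ref{1.1}) appears. Put $\beta:=1/q-1/p$. The thresholding argument of \cite[Section 4]{BT} gives, up to logarithms, the upper bound
\begin{equation}\label{1.3}
M^{-\frac{rd}{d-1}+\frac{\beta}{d-1}} .
\end{equation}
For $d=2$ and $p\le2$ this is the true order, so one may expect it to be the true order for all $d$ when $p\le 2$. We are not aware of a better exponent in that case. Our main result shows that (\ref{1.3}) is never the true order for $d\ge3$, and that almost all of the loss disappears as $r$ grows.

\begin{Theorem}\label{T1} Let $d\ge3$. There is $c(d)>0$ such that for $1\le q<p\le\infty$ and $r>\beta:=1/q-1/p$ we have
$$
M^{-\frac{rd}{d-1}}\ll\Th_M(W^r_q)_p\ll M^{-\frac{rd}{d-1}+\kappa},\qquad
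\kappa:=\frac{\beta}{d-1}\exp\Big(-c(d)\frac{r-\beta}{\beta}\Big).
$$
\end{Theorem}

Here the lower bound is (\ref{1.2}). The case $q=1$, $p=\infty$ and monotonicity give, for all $1\le q,p\le\infty$ and $r>1$,
$$
M^{-\frac{rd}{d-1}}\ll\Th_M(W^r_q)_p\ll M^{-\frac{rd}{d-1}+e^{-c(d)(r-1)}} .
$$
Thus, in contrast to (\ref{1.1}), the exponent is independent of $q$ and $p$ up to an error exponentially small in $r$. We do not prove that $\kappa$ can be replaced by zero, and the exact exponent for a fixed $r$ remains open.

The exponent in (\ref{1.3}) does govern sums without much cancellation. For $B\ge1$ define $\Th_{M,B}(f)_2$ and $\Th_{M,B}(F)_2$ as above, with the infimum restricted by the stability condition
\begin{equation}\label{1.4}
\sum_{j=1}^M\|g_j\|_2^2\le B^2\|f\|_2^2 .
\end{equation}
This condition holds with $B=1$ for the projection onto any orthonormal system of products, even one that depends on $f$. It also holds with $B=1$ for the Pure Greedy Algorithm with respect to $\Pi^d$ and for its weak versions. In Section 2 we prove the following bound.

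\begin{Theorem}\label{T2} Let $d\ge2$, $B\ge1$, $1\le q<2$ and $r>\beta:=1/q-1/2$. Then
$$
\Th_{M,B}(W^r_q)_2\gg M^{-\frac{rd}{d-1}+\frac{\beta}{d-1}}(\ln M)^{-C(r,d)} .
$$
\end{Theorem}

For $d=2$ the Schmidt expansion provides a stable best approximation. Theorems \ref{T1} and \ref{T2} show that for $d\ge3$ stable sums lose a power of $M$ on each of these classes.

Theorem \ref{T1} rests on an algebraic fact. A tensor is an array $A(i_1,\dots,i_d)$. Its rank is the least number of products $u^1(i_1)\cdots u^d(i_d)$ whose sum is $A$. A tensor of size $N\times\dots\times N$ has rank at most $N^{d-1}$. For $d=2$ the identity matrix attains this bound with only $N$ nonzero entries. Nothing of this kind happens for $d\ge3$. Denote
$$
\ell(\eta):=\ln(e/\eta),\qquad \phi(\eta):=\eta/\ell(\eta),\qquad 0<\eta\le1 .
$$

\begin{Theorem}\label{T3} There are absolute constants $C,c>0$ with the following property. Let $d\ge3$, $N\ge2$, $0<\eta\le1$. Then every $d$-dimensional tensor $A$ of size $N\times\dots\times N$, over any field, with at most $N^{d-\eta}$ nonzero entries satisfies
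$$
\rk A\le C\ell(\eta)N^{d-1-c\phi(\eta)} .
$$
\end{Theorem}

A dimension count shows that a generic real tensor supported on a cube of side $[N^{1-\eta/d}]$ has rank $\gg N^{d-1-\eta(d-1)/d}$. So the saving $c\phi(\eta)$ is optimal up to a factor of order $\ell(\eta)$. It is this nearly linear dependence on $\eta$ that makes $\kappa$ exponentially small. The parameter $\eta$ may depend on $N$. For instance, the rank is $o(N^{d-1})$ as soon as the proportion of nonzero entries is at most $\exp(-C'\ln\ln N\,\ln\ln\ln N)$ with a large constant $C'$.

We prove Theorem \ref{T3} in Section 3. The proof uses one product to reproduce many entries at once and corrects the unwanted cross terms afterwards. This is the idea of Pan's trilinear aggregation \cite{P}. We confine the cross terms to a small set by a three-part analog of the nearly complete graphs of Alon, Moitra and Sudakov \cite{AMS}. Those graphs miss $N^{2-\delta}$ edges and split into $N^{1+\epsilon}$ induced matchings, with $\delta=e^{-O(1/\epsilon)}$. In our construction the corresponding exponents differ only by a logarithmic factor. From \cite{AMS} we borrow the combination of Behrend's convexity argument with concentration of measure and with codes. The use of scalar products modulo a number comparable to the dimension comes from Fischer et al.\ \cite{F}. We make no attempt to optimize constants. In Section 4 we derive Theorem \ref{T1}.

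\section{The lower bound}

For $\bN=(N_1,\dots,N_d)$ we write $T(\bN)$ for the space of trigonometric polynomials of order at most $N_j$ in $x_j$. By $|\cdot|$ we denote the Euclidean norm of a vector. The following lemma is a standard random construction.

\begin{Lemma}\label{L2.1} Let $n\ge3$ and $E:=\{k\in(\Z/n\Z)^d:k_1+\dots+k_d=0\}$. There are signs $\ep_k$, $k\in E$, such that for all vectors $a^1,\dots,a^d$
$$
\Big|\sum_{k\in E}\ep_ka^1_{k_1}\cdots a^d_{k_d}\Big|\le C(d)(\ln n)^{(d+1)/2}|a^1|\cdots|a^d| .
$$
\end{Lemma}
\begin{proof} Choose the signs at random. First let the $a^i$ be indicators of nonempty sets of sizes $n_i$, and put $m:=\max n_i$. Any $d-1$ coordinates of $k\in E$ determine the remaining one, so the sum has at most $n_1\cdots n_d/m$ nonzero terms. By Hoeffding's inequality its absolute value exceeds $\lambda(n_1\cdots n_d)^{1/2}$ with probability at most $2e^{-\lambda^2m/2}$. There are at most $(n+1)^{dm}$ choices of the sets for a given $m$. Hence, for $\lambda^2=2(d+2)\ln(n+1)$, some choice of signs gives the bound $\lambda|a^1|\cdots|a^d|$ for all indicators.

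A nonnegative vector $a$ with decreasing rearrangement $a^*$ is a combination of indicators of sets of sizes $j=1,\dots,n$ with coefficients $a_j^*-a_{j+1}^*$, where $a^*_{n+1}=0$. We have
$$
\sum_j(a^*_j-a^*_{j+1})\sqrt j\le\sum_ja_j^*j^{-1/2}\le(1+\ln n)^{1/2}|a| .
$$
It remains to split a general vector into at most four nonnegative ones.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T2}.} Let $n=2N+1$. The normalized Dirichlet kernels
$$
\psi_k(x):=n^{-1/2}\sum_{|j|\le N}e^{ij(x-2\pi k/n)},\qquad k\in\Z/n\Z,
$$
are real and orthonormal, and $\|\psi_k\|_1\ll n^{-1/2}\ln n$. With the signs from Lemma \ref{L2.1} put
$$
f(x):=\sum_{k\in E}\ep_k\psi_{k_1}(x_1)\cdots\psi_{k_d}(x_d).
$$
Then $\|f\|_2=n^{(d-1)/2}$ and $\|f\|_1\ll n^{-1/2}(\ln n)^d\|f\|_2$. By H\"older's inequality
\begin{equation}\label{2.1}
\|f\|_q\ll n^{-\beta}(\ln n)^d\|f\|_2 .
\end{equation}
Lemma \ref{L2.1} and Bessel's inequality give $|\<f,g\>|\ll(\ln n)^{(d+1)/2}\|g\|_2$ for $g\in\Pi^d$. Therefore a sum $G=\sum g_j$ subject to (\ref{1.4}) satisfies
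$$
|\<f,G\>|\le C(d)BM^{1/2}(\ln n)^{(d+1)/2}\|f\|_2 .
$$
We can choose $n\asymp(M(\ln M)^{d+1})^{1/(d-1)}$ so that the right side is at most $\|f\|_2^2/2$. Then $\|f-G\|_2\ge\|f\|_2/2$. By the Bernstein inequality $cn^{-rd}f/\|f\|_q\in W^r_q$ for some $c=c(r,d)>0$. Since (\ref{1.4}) is homogeneous, (\ref{2.1}) yields $\Th_{M,B}(W^r_q)_2\gg n^{-rd+\beta}(\ln n)^{-d}$. \qed

\section{Rank of sparse tensors. Proof of Theorem \ref{T3}}

A \emph{line} is a set of positions of a tensor in which all indices but one are fixed. A tensor supported on a union of $R$ lines has rank at most $R$.

Let $X,Y,Z$ be sets of $L$ elements each. Suppose that in each of $X\times Y$, $X\times Z$, $Y\times Z$ at most $\ep L^2$ pairs are marked as \emph{exceptional}. A triple $(x,y,z)$ is \emph{good} if it contains no exceptional pair. An $(L,\ep,\Lambda)$-\emph{system} is such a marking together with a partition of the good triples into at most $\Lambda L^2$ classes satisfying two conditions.
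\begin{itemize}
\item[(i)] Different triples of one class have different $x$ and different $y$.
\item[(ii)] If $(x,y,z)$, $(x',y',z')$, $(x'',y'',z'')$ lie in one class and $(x,y',z'')$ is good, then $(x,y',z'')=(x,y,z)$.
\end{itemize}

\begin{Lemma}\label{L3.1} Suppose that an $(L,\ep,\Lambda)$-system exists, $L\ge2$. Then a tensor $A$ of size $aL\times aL\times aL$ with at most $K$ nonzero entries satisfies
$$
\rk A\le Ka/L+3\ep a^2L^2+Ca\Lambda L^2\ln(aL).
$$
\end{Lemma}
\begin{proof} Write $[a]:=\{1,\dots,a\}$. Identify the second and third index sets with $Y\times[a]$ and $Z\times[a]$. Fixing $y$ and the third index we obtain a matrix of size $aL\times a$, which we call a strip. At most $K/L$ strips have more than $L$ nonzero entries, and each has rank at most $a$. We remove them at the cost $Ka/L$. Now each strip has at most $L$ nonzero rows.

Identify the first index set with $X\times[a]$ by a random bijection. For a given strip and a given $x$, the probability that at least $m$ nonzero rows get the label $x$ is at most $\binom LmL^{-m}\le1/m!$. Take $m\le C\ln(aL)$ with $m!>(aL)^3$. Then for some bijection all the $a\times a$ blocks
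$$
\big(A((x,i),(y,j),(z,k))\big)_{i,j\in[a]}
$$
have rank at most $m$. For $\tau=(x,y,z)$ write such a block as $\sum_{\nu\le m}u_{\tau,k,\nu}(i)v_{\tau,k,\nu}(j)$.

Fix a class $\mathcal C$ and numbers $k\in[a]$, $\nu\le m$. For $\tau=(x,y,z)\in\mathcal C$ put
$$
u(x,i):=u_{\tau,k,\nu}(i),\qquad v(y,j):=v_{\tau,k,\nu}(j),\qquad w(z,k):=1,
$$
and let all other values of $u,v,w$ be zero. By (i) this is well defined. By (ii) the product $uvw$ vanishes at all positions whose label triple is good and does not belong to $\mathcal C$. Hence the sum of these products over all $\mathcal C,k,\nu$ coincides with $A$ at all positions with a good label triple. The number of products is at most $ma\Lambda L^2$. The remaining positions are covered by $3\ep a^2L^2$ lines.
\end{proof}

We now construct systems. Fix an odd number $Q\ge2^{126}$ and let $D$ be the set of integers of absolute value less than $Q/2$. Constants may depend on $Q$, so they are absolute. Let $b,k,t$ be positive integers with
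\begin{equation}\label{3.1}
64Q^4k\le Q^b .
\end{equation}
Put $n:=kt$, $H:=Q^b$ and
$$
\Omega_S:=(\Z/H\Z)^n\times(D^n)^S,\qquad \#\Omega_S=Q^{(b+S)n}.
$$
We write $\xi=(\xi_0,\xi_1,\dots,\xi_S)$ for elements of $\Omega_S$. In sums and differences the component with index $0$ is computed modulo $H$ and the others are computed in $\Z^n$. A vector $\delta\in\Z^n$ is \emph{short} if $\|\delta\|_1\le6n$.

The next lemma is the key step. We append the components of $\xi+\zeta$, one at a time, as new digits to a vector of counters. The digits already written are used to test the next component. In this way the long component with index $0$ is needed only once for all $S$ tests.

\begin{Lemma}\label{L3.2} Let $S\ge1$ and let $\mathfrak m$ be a probability distribution on $\Omega_S$. There are a set $\Gamma\subset\Omega_S\times\Omega_S$ and a coloring of the pairs outside $\Gamma$ with at most $e^{CSt}\#\Omega_S$ colors such that the following holds.
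\begin{itemize}
\item[(a)] If $\xi$ has distribution $\mathfrak m$ and $\zeta$ is uniform and independent of $\xi$, then $(\xi,\zeta)\in\Gamma$ with probability at most $5Se^{-ct}$.
\item[(b)] The color of a pair and either of its members determine the other member.
\item[(c)] Let $(\xi,\zeta)$, $(\xi',\zeta')$, $(\xi'',\zeta'')$ have the same color and let $(\xi,\zeta')\notin\Gamma$. Put $\delta:=\xi+\zeta'-\xi''-\zeta''$. If $\delta_0=0$ and none of $\delta_1,\dots,\delta_S$ is a nonzero short vector, then $\delta=0$ and $\zeta'=\zeta$.
\end{itemize}
\end{Lemma}
\begin{proof} Split the $n$ coordinates into $t$ groups of size $k$, and let $\<\cdot,\cdot\>_i$ be the scalar product over the $i$th group. Let $P$ be the least power of $Q$ with $P\ge64Q^4k$. Then $P\le64Q^5k$, and $P$ divides $H$ by (\ref{3.1}). Put $\psi(\tau):=\operatorname{dist}(\tau,P\Z)$. The right derivative $\psi'$ takes the values $\pm1$.

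\emph{The counters.} Fix shifts $\gamma_{j,i}\in\R/P\Z$, to be chosen below. Given a pair $(\xi,\zeta)$, put $\sigma:=\xi+\zeta$ and $w_0:=\sigma_0$. For $j=1,\dots,S$ and $i=1,\dots,t$ define inductively
$$
\tau_{j,i}:=\gamma_{j,i}+\<\sigma_j,Qw_{j-1}\>_i\in\R/P\Z,\qquad \ep_{j,i}:=\psi'(\tau_{j,i}),
$$
$$
w_j:=Qw_{j-1}+\ep_j\sigma_j\in(\Z/Q^jH\Z)^n .
$$
Here $\ep_j\sigma_j$ means that the $i$th group of coordinates of $\sigma_j$ is multiplied by $\ep_{j,i}$. Note that $w_j$ and $\ep_j$ depend only on $\sigma_0,\dots,\sigma_j$.

Let $\bar w\in\Z^n$ be the least nonnegative representative of $w_S$, and put $\omega_j:=Q^{j-S}\bar w\in\R^n$. Expanding the recursion we get
\begin{equation}\label{3.2}
Qw_{j-1}\equiv\omega_j-\ep_j\sigma_j-\nu_j\pmod P,\qquad \nu_j:=\sum_{l>j}Q^{j-l}\ep_l\sigma_l .
\end{equation}
Since $\|\sigma_l\|_\infty\le Q-1$, we have $\|\nu_j\|_\infty\le1$.

\emph{The set $\Gamma$.} Put $R:=2Q^2k$. Call $i$ \emph{critical} for $j$ if $\tau_{j,i}$ is within distance $R$ of $\frac P2\Z$. A pair lies outside $\Gamma$ if for every $j=1,\dots,S$
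\begin{equation}\label{3.3}
|\<\xi_j,\zeta_j\>|\le n,\qquad\Big|\sum_{i=1}^t\psi(\tau_{j,i})-\frac{tP}4\Big|\le n,
\end{equation}
and at most $t/(4Q^2)$ indices $i$ are critical for $j$.

Choose the shifts independently and uniformly. The counter $w_{j-1}$ does not depend on the shifts $\gamma_{j,i}$. So for a fixed pair and a fixed $j$ the values $\tau_{j,1},\dots,\tau_{j,t}$ are independent and uniform. Each $\psi(\tau_{j,i})$ has mean $P/4$ and lies in $[0,32Q^5k]$. Each $i$ is critical with probability $4R/P\le1/(8Q^2)$. For fixed $\xi$ and uniform $\zeta$, the product $\<\xi_j,\zeta_j\>$ is a sum of $n\ge t$ independent bounded variables with mean zero. By Hoeffding's inequality the three conditions for a given $j$ fail with total probability at most $5e^{-ct}$. Hence some choice of shifts gives (a). We fix it.

\emph{The coloring.} Divide $\R/P\Z$ into at most $64Q^5$ arcs of length at most $k$. The color of a pair consists of
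\begin{itemize}
\item the counter $w_S$ and all the signs $\ep_{j,i}$;
\item the arcs containing $\<\xi_j,\omega_j\>_i$ and $\<\zeta_j,\omega_j\>_i$, for all $j\ge1$ and all $i$;
\item the integer parts of $|\xi_j|^2/n$ and $|\zeta_j|^2/n$, for all $j\ge1$.
\end{itemize}
The counter takes $\#\Omega_S$ values and the other data take at most $e^{CSt}$ values.

Suppose that $w_S$, the signs and $\xi$ are given. The congruence $w_S\equiv\ep_S(\xi_S+\zeta_S)\pmod Q$ determines $\zeta_S\in D^n$, and then $w_{S-1}$ is determined. Continuing, we recover $\zeta$. The roles of $\xi$ and $\zeta$ can be interchanged. This proves (b).

\emph{Proof of} (c). Let $\sigma,w,\tau,\ep,\nu$ refer to the pair $(\xi'',\zeta'')$, and mark the quantities for $(\xi,\zeta')$ by an asterisk. Assume that $\delta\ne0$, and let $j\ge1$ be the least index with $\delta_j\neq0$. Then $w^*_{j-1}=w_{j-1}$ and $\sigma_j^*=\sigma_j+\delta_j$. As $\delta_j$ has integer coordinates, (\ref{3.2}) gives
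$$
\tau^*_{j,i}-\tau_{j,i}\equiv\<\delta_j,\omega_j\>_i-\ep_{j,i}\<\delta_j,\sigma_j\>_i-\<\delta_j,\nu_j\>_i\pmod P .
$$
The three pairs in (c) have the same $\omega_j$ and the same arcs. So the first term on the right is congruent to a number of absolute value at most $2k$. Thus
$$
\tau^*_{j,i}-\tau_{j,i}\equiv\Delta_i:=-\ep_{j,i}\<\delta_j,\sigma_j\>_i+\rho_i,\qquad\sum_i|\rho_i|\le2n+\|\delta_j\|_1 .
$$
Since $\|\delta_j\|_\infty\le2(Q-1)$, we also have $|\Delta_i|\le k\big(2(Q-1)^2+2+2(Q-1)\big)\le R$.

If $i$ is not critical for $j$ in the pair $(\xi'',\zeta'')$, then $\psi(\tau^*_{j,i})-\psi(\tau_{j,i})=\ep_{j,i}\Delta_i$. If $i$ is critical, this difference is at least $\ep_{j,i}\Delta_i-2R$. We sum over $i$ and use $2Rt/(4Q^2)=n$. By (\ref{3.3}) for $(\xi,\zeta')$ and $(\xi'',\zeta'')$,
$$
2n\ge\sum_i\big(\psi(\tau^*_{j,i})-\psi(\tau_{j,i})\big)\ge-\<\delta_j,\sigma_j\>-3n-\|\delta_j\|_1 .
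$$
The last part of the color and (\ref{3.3}) give $|\sigma^*_j|^2-|\sigma_j|^2\le n+n+4n$. Consequently
$$
\|\delta_j\|_1^2/n\le|\delta_j|^2=|\sigma^*_j|^2-|\sigma_j|^2-2\<\delta_j,\sigma_j\>\le16n+2\|\delta_j\|_1 .
$$
It follows that $\delta_j$ is short, contrary to the assumption. So $\delta=0$. Then $(\xi,\zeta')$ has the same final counter and signs as $(\xi'',\zeta'')$, and hence as $(\xi,\zeta)$. The argument for (b) gives $\zeta'=\zeta$.
\end{proof}

Lemma \ref{L3.2} does not detect short errors. We use the third index to exclude them.

\begin{Lemma}\label{L3.3} Under condition {\rm(\ref{3.1})} there is an $(L,\ep,\Lambda)$-system with
$$
L=Q^{8bkt},\qquad\ep=35be^{-c_1t},\qquad\Lambda=e^{C_1bt},
$$
where $c_1,C_1>0$ are absolute constants.
\end{Lemma}
\begin{proof} The number of short vectors is at most $2^n\binom{7n}n\le2^{8n}$. Take a prime $p_0$ with $2^{8n}<p_0\le2^{9n}$. Then $p_0\le Q^{n/14}$. A random homomorphism $\chi:\Z^n\to\Z/p_0\Z$ vanishes at a given nonzero short vector with probability $1/p_0$. So we can fix $\chi$ that vanishes at none of them. Next, take a maximal set $\mathcal E\subset D^n$ in which no difference of two distinct elements is short. Then $\#\mathcal E\ge Q^n2^{-8n}\ge Q^{n/2}$.

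Put $X=Y:=\Omega_{7b}$ and $Z:=\Omega_{3b}\times\Omega_{3b}$. Each of these sets has $L=Q^{8bn}$ elements. We write $z=(z_{\rm I},z_{\rm II})$. For $x\in\Omega_{7b}$ let
$$
F(x):=(x_0,\chi(x_1),\dots,\chi(x_{7b})).
$$
The map $F$ takes at most $H^np_0^{7b}\le Q^{3bn/2}\le(\#\mathcal E)^{3b}$ values. Hence there is a map
$$
x\mapsto\hat x\in\{0\}\times\mathcal E^{3b}\subset\Omega_{3b}
$$
such that $\hat x$ determines $F(x)$.

Apply Lemma \ref{L3.2} with $S=3b$ to the pairs $(\hat x,z_{\rm I})$ and $(\hat y,z_{\rm II})$, taking for $\mathfrak m$ the distribution of $\hat x$ with $x$ uniform. Apply it with $S=7b$ and uniform $\mathfrak m$ to the pairs $(x,y)$. The sets $\Gamma$ define the exceptional pairs in $X\times Z$, $Y\times Z$ and $X\times Y$, and (a) gives the required $\ep$. The class of a good triple is given by its three colors. The number of classes is at most
$$
e^{C_1bt}Q^{4bn}Q^{4bn}Q^{8bn}=\Lambda L^2 .
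$$
By (b), within a class each of $x,y$ determines the other, and together they determine $z$. This proves (i).

Now take triples as in (ii). We apply (c) to $(\hat x,z_{\rm I})$, with $(\hat x'',z''_{\rm I})$ in the role of both other pairs. Here $\delta=\hat x-\hat x''$, and the assumption of (c) holds by the choice of $\mathcal E$. We obtain
$$
F(x)=F(x''),\qquad z''_{\rm I}=z_{\rm I}.
$$
In the same way $F(y')=F(y'')$ and $z''_{\rm II}=z'_{\rm II}$.

It follows that $\delta:=x+y'-x''-y''$ satisfies $\delta_0=0$ and $\chi(\delta_j)=0$ for all $j\ge1$. So no $\delta_j$ is a nonzero short vector. Applying (c) to $(x,y)$, $(x',y')$, $(x'',y'')$ we get $y'=y$. By (i) we then have $z'=z$, and therefore $z''=z$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T3}.} First let $d=3$. Put $u:=\eta\ln N$ and $\ell:=\ell(\eta)$. We need the bound $C\ell N^2e^{-cu/\ell}$. It follows from $\rk A\le N^2$ if $u\le C_0\ell$. So we assume that $u>C_0\ell$, where $C_0$ is a large constant.

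Put $C_2:=\max(96\ln Q,12C_1)$. Choose an integer $b\asymp\ell$ with $Q^b\ge64Q^4C_2/\eta$, and let $t:=[u/(C_2b)]$. For large $C_0$ we have $t\ge1$ and
$$
u/(2C_2)\le bt\le u/C_2,\qquad Q^{8bt}\le e^{u/12},\qquad e^{C_1bt}\le e^{u/12}.
$$
Let $k$ be the largest integer with $L:=Q^{8bkt}\le Ne^{-u/4}$. Since $N\ge e^u$, we have $k\ge1$. Also $k\le(\ln N)/(8bt)\le C_2/\eta$, so (\ref{3.1}) holds. By the maximality of $k$ we have $L\ge Ne^{-u/3}$. Hence $a:=\lceil N/L\rceil$ satisfies
$$
e^{u/4}\le a\le2e^{u/3},\qquad N\le aL\le2N .
$$
Moreover, $\ln N\le ue^{\ell}\ll e^{u/12}$ for large $C_0$. We extend $A$ by zeros to the size $aL$ and apply Lemmas \ref{L3.1} and \ref{L3.3} with $K=N^3e^{-u}$:
$$
\rk A\ll N^2\big(a^2e^{-u}+be^{-c_1t}+a^{-1}e^{u/6}\big)\ll N^2\big(e^{-u/3}+\ell e^{-c_1t}+e^{-u/12}\big).
$$
Since $t\asymp u/\ell$, this is the required bound.

For $d>3$ we fix the last $d-3$ indices in all possible ways. At most $N^{d-3-\eta/2}$ of the resulting sections have more than $N^{3-\eta/2}$ nonzero entries, and each of these has rank at most $N^2$. To the other sections we apply the case $d=3$ with $\eta/2$. It remains to note that $\ell(\eta/2)\le2\ell(\eta)$. \qed

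\section{Upper bounds. Proof of Theorem \ref{T1}}

We first extend Theorem \ref{T3} to tensors of arbitrary shape.

\begin{Lemma}\label{L4.1} Let $d\ge3$. There is $c_0=c_0(d)>0$ such that for $0<\eta\le1$ a tensor $A$ of size $n_1\times\dots\times n_d$, $v:=n_1\cdots n_d$, with at most $v^{1-\eta}$ nonzero entries satisfies
$$
\rk A\le C\ell(\eta)v^{1-1/d-c_0\phi(\eta)} .
$$
\end{Lemma}
\begin{proof} Let $N:=\max n_i$ and $\theta:=c\phi(\eta)/d^2$, with $c$ from Theorem \ref{T3}. If $N\ge v^{1/d+\theta}$, we use the bound $\rk A\le v/N$. Otherwise we extend $A$ by zeros to a cube of side $N$. Since $v\le N^d$, there are at most $N^{d-\eta}$ nonzero entries. Theorem \ref{T3} gives
$$
\rk A\le C\ell(\eta)v^{(d-1)(1/d+\theta)-c\phi(\eta)/d}=C\ell(\eta)v^{1-1/d-\theta}. \qedhere
$$
\end{proof}

Let $\mathcal V_N$ be the de la Vall\'ee Poussin kernel of order $2N-1$. For $\bN$ with positive components put $v:=\prod_j(8N_j)$. We use the following facts from \cite[Lemma 4.1 and its proof]{BT}. Each $f\in T(\bN)$ has a representation
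\begin{equation}\label{4.1}
f(x)=\sum_hA(h)\prod_{j=1}^d\mathcal V_{N_j}\Big(x_j-\frac{\pi h_j}{4N_j}\Big),\qquad0\le h_j<8N_j,
\end{equation}
where $vA(h)$ is the value of $f$ at the corresponding grid point. For $1\le K\le v$ let $f_K$ be the sum of the $K$ terms with the largest $|A(h)|$. Then for $1\le q\le p\le\infty$
\begin{equation}\label{4.2}
\|f-f_K\|_p\ll(v/K)^{\beta}\|f\|_q,\qquad\beta=1/q-1/p .
\end{equation}

A sum of the form (\ref{4.1}) whose coefficient tensor has rank $m$ is a sum of $m$ elements of $\Pi^d$. In particular, $f$ itself is a sum of at most $v^{1-1/d}$ products. Taking $K=[v^{1-\eta}]$ and applying Lemma \ref{L4.1} to the coefficients of $f_K$, we obtain the following.

\begin{Lemma}\label{L4.2} Let $d\ge3$, $1\le q\le p\le\infty$, $0<\eta\le1$ and $f\in T(\bN)$. Then, with constants that depend only on $d$,
$$
\Th_m(f)_p\ll v^{\beta\eta}\|f\|_q\qquad\text{for}\quad m\ge C\ell(\eta)v^{1-1/d-c_0\phi(\eta)} .
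$$
\end{Lemma}

\noindent{\bf Proof of Theorem \ref{T1}.} Put
$$
\lambda:=c_0\frac{r-\beta}\beta,\qquad y_0:=1+\ln d,\qquad\mu:=\frac\beta d\exp\Big(-\frac\lambda{2y_0}\Big).
$$
We claim that
\begin{equation}\label{4.3}
\beta\eta-c_0(r-\beta)\phi(\eta)\le\mu,\qquad0<\eta\le1/d .
\end{equation}
Indeed, for $\eta=e^{-y}/d$, $y\ge0$, the left side equals
$$
\frac\beta de^{-y}\Big(1-\frac\lambda{y+y_0}\Big).
$$
If $y\le y_0$, the last factor is at most $e^{-\lambda/(2y_0)}$. If $y>y_0$ and the last factor is positive, then $y>\lambda/2$. In both cases (\ref{4.3}) follows.

Let $f\in W^r_q$. The standard dyadic decomposition by differences of de la Vall\'ee Poussin kernels (see \cite[Chapter 4]{Tb}) gives, for all $1\le q\le\infty$,
$$
f=\sum_{s\in\mathbb N_0^d}f_s,\qquad f_s\in T(2^{s_1},\dots,2^{s_d}),\qquad\|f_s\|_q\ll2^{-r\|s\|_1}.
$$
By the Nikol'skii inequality $\|f_s\|_p\ll2^{-(r-\beta)\|s\|_1}$, so the series converges in $L_p$.

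Fix a positive integer $n$. Put $M_0:=2^{n(d-1)/d}$ and $J:=2r/(r-\beta)$. The blocks with $\|s\|_1>Jn$ are discarded, and their total norm is $\ll2^{-rn}$. For each of the other $O(n^d)$ blocks we have $v=8^d2^{\|s\|_1}$, and we write $\|s\|_1=(1+\sigma)n$. There are three cases.

If $\sigma\le0$, then $f_s$ is a sum of $O(M_0)$ products, and we keep it.

If $0<\sigma\le c_0\phi(1/d)$, we define $\eta\in(0,1/d]$ by $c_0\phi(\eta)=\sigma$. This is possible because $\phi$ is continuous and increasing, and tends to zero at zero. Since $\sigma\ge1/n$ and $\eta\ge\phi(\eta)$, we have $\ell(\eta)\ll n$. Also
$$
(1+\sigma)(1-1/d-\sigma)\le1-1/d .
$$
So Lemma \ref{L4.2} gives an approximant with $O(nM_0)$ terms. By (\ref{4.3}) its error is
$$
\ll2^{-(r-\beta\eta)(1+\sigma)n}\le2^{n(-r+\beta\eta-(r-\beta)\sigma)}\le2^{-(r-\mu)n}.
$$

If $\sigma>c_0\phi(1/d)$, we use (\ref{4.2}) with $K=\lceil M_0\rceil$. By (\ref{4.3}) with $\eta=1/d$ the error is
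$$
\ll2^{-(r-\beta)(1+\sigma)n}M_0^{-\beta}=2^{n(-r+\beta/d-(r-\beta)\sigma)}\le2^{-(r-\mu)n}.
$$

Altogether we have used $O(n^{d+1}2^{n(d-1)/d})$ products, and the error is $\ll n^d2^{-(r-\mu)n}$. For a given $M$ we take the largest admissible $n$ and obtain
$$
\Th_M(W^r_q)_p\ll M^{-\frac{(r-\mu)d}{d-1}}(\ln M)^{C(r,d)} .
$$
With $c(d):=c_0/(4y_0)$ we have $\mu d/(d-1)<\kappa$, so the logarithmic factor is absorbed. \qed

\medskip
\noindent{\bf An open problem.} The factor $\ell(\eta)$ in the exponent of Theorem \ref{T3} is the number of tests in Lemma \ref{L3.2}, up to a constant. If $\phi(\eta)$ could be replaced by $\eta$, then (\ref{4.3}) would hold with $\mu=0$ for all large $r$. The order of $\Th_M(W^r_q)_p$ would then be $M^{-rd/(d-1)}$, up to logarithms, for all $q$ and $p$. We do not know whether this replacement is possible.

\end{document}
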